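# A Short Convergence Proof for Norm-Ball Clipped Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Yang and Yang proved that their federated method NBCLT-FL converges on smooth nonconvex problems under partial participation and arbitrary heterogeneity, with hyperparameters that use no problem constants. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and hyperparameters. It rests on two facts. First, every clipped step is an approximate linear minimizer, regardless of the steps before it. Second, once the participation schedule is fixed, every control variate is a convex combination of past stochastic gradients with deterministic weights. Its bias is then bounded through its mean age, and its variance through its largest weight. The proof solves no error recursion, and it gives smaller constants and an explicit remainder. The same two facts also cover inexact projections and the decentralized method.

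## 1 Introduction

In federated learning (FL), clients train a shared model with the help of a server [2]. In decentralized learning (DL), they exchange messages with their neighbors instead [3]. In both cases, $M$ nodes with stochastic access to local objectives $f_i$ try to solve

$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1M\sum_{i=1}^M f_i(x)\Big].$$

Local steps save communication, but they let heterogeneous clients drift apart. SCAFFOLD [4] counters this drift with control variates. PAdaMFed [5] adds normalization and momentum to remove the need for tuning, and FedMuon [6] combines control variates with linear minimization over a norm ball.

NBCLT (Norm-Ball Clipped Local Training), due to Pan, Yang and Yang [1], uses two Euclidean projections per local step, called prediction and correction. Their main theorem [1, Theorem 5] gives the rate $T^{-1/2}+(NKT)^{-1/4}$ for $T$ rounds, $N$ sampled clients and $K$ local steps. The hyperparameters depend only on $(N,K,T)$.

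As far as we know, the proof in [1] is the only earlier one. It follows the predictions along each local trajectory and bounds the variation between consecutive gradient estimates. It then controls the memory of the method through four second-moment recursions (Table 1). This suggests a question:

> *Can the full guarantee be proved one local step at a time, without recursions for the estimation error?*

**Table 1.** Ingredients of the two proofs of the main FL theorem. Here $p=N/M$, and the other constants are defined in Section 4.

| | Proof in [1] | This paper |
|---|---|---|
| Local steps | trajectory inequality and gradient-variation bound | one inequality for one projection |
| Control variates | four second-moment recursions | one explicit convex combination |
| Client sampling | active and inactive cases, virtual trajectories, sampling covariances | the mean of a product of independent factors |
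| Lemmas used | nine | two |
| Coefficient of $(NKT)^{-1/4}$ | $\Delta_F+64L\bar\rho^2/p+32\sigma\bar\rho$ | $\Delta_F+15L\bar\rho^2/p+8\sigma\bar\rho$ |
| Other terms | a $T^{-1/2}$ term and five remainder terms | $\bar\rho^2\eta$ |

We show that it can. Our contributions are the following.

- We prove the main theorem of [1] at full strength, with a smaller right-hand side (Theorem 5). The whole proof is in Appendices A.1–A.3.
- The proof uses only that the prediction is feasible. It therefore also covers plain clipping and inexact projections (Theorem 6).
- As a separate application, we treat static and time-varying networks with one argument. The coefficient of $(MKT)^{-1/4}$ in the resulting bound depends neither on the network nor on $M$ (Theorem 7).

## 2 Preliminaries: Clipping as Approximate Linear Minimization

We write $\|\cdot\|$ for the Euclidean norm. As in [1], $\|\cdot\|^g$ is an arbitrary norm, with dual $\|v\|^{g,*}:=\max_{\|u\|^g\le1}\langle v,u\rangle$. Updates lie in the ball $\mathcal D:=\{u:\|u\|^g\le\eta\}$, and $\Pi_{\mathcal D}$ is the Euclidean projection onto $\mathcal D$.

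### 2.1 A One-Dimensional Example

Let $\mathcal D=[-\eta,\eta]$ and $g>0$, so that $u=-\eta$ minimizes $gu$ over $\mathcal D$. From any starting point $a\in\mathcal D$, the clipped step $y=\Pi_{\mathcal D}(a-g)$ satisfies

$$g(y-u)=g\max\{a+\eta-g,0\}\le\eta^2,$$

with equality when $a=g=\eta$. Clipping thus loses at most $\eta^2$ against exact linear minimization, whatever the starting point. Since the descent per step is proportional to $\eta$, this loss adds only $O(\eta)$ to the stationarity bound. Lemma A.1 gives the same conclusion for every norm ball.

### 2.2 Related Arguments

Woodstock [7, Theorem 2] bounded the error made when a projection is used as a linear minimizer, and Hu [8, Theorem 12] extended this to inexact projections. Lemma A.1 is a version of Woodstock's estimate with an arbitrary feasible starting point. It is combined with the standard bound for linear minimization with an inexact gradient [9, Proposition 5.1].

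Our overall plan is that of Cutkosky and Mehta [10] for normalized SGD with momentum, which was carried over to general norms in [11, 12]. One bounds the gradient norm by the first moment of the estimation error, unrolls the moving average, and treats drift and noise separately. Measuring stored gradients by their age is familiar from the analysis of MIFA [13]. From [1] we keep the comparison with an ideal linear minimizer, the bound on movement per round, and the separation of bias from noise.

The simplification comes from applying the projection estimate to each step separately, and from conditioning on the whole participation schedule before unrolling. None of the cited results is assumed below.

## 3 The NBCLT Algorithms

We recall the two methods of [1]. The step indices of $\hat\Delta$ and $\Delta$ are shifted by one, and a bar denotes an average over all $M$ nodes.

### 3.1 NBCLT-FL

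**Algorithm 1.** Start from $x^1$. Each client sets $c_i^1$ to one stochastic gradient of $f_i$ at $x^1$. The server maintains $m^t=\bar c^{\,t}$. For $t=1,\dots,T$:

1. Draw a uniformly random $N$-element subset $S_t\subseteq[M]$, independently of the past.
2. Each $i\in S_t$ sets $x_i^{t,0}=x^t$ and $\hat\Delta_i^{t,0}=0$. For $k=1,\dots,K$, it queries a stochastic gradient $G_i^{t,k}$ of $f_i$ at $x_i^{t,k-1}$ and computes
$$\begin{aligned}
g_i^{t,k}&=(1-\beta_1)(G_i^{t,k}-c_i^t)+m^t,\\
\hat\Delta_i^{t,k}&=\Pi_{\mathcal D}(\hat\Delta_i^{t,k-1}-g_i^{t,k})&&\text{(prediction)},\\
\Delta_i^{t,k}&=\Pi_{\mathcal D}(\hat\Delta_i^{t,k}-g_i^{t,k})&&\text{(correction)},\\
x_i^{t,k}&=x_i^{t,k-1}+\Delta_i^{t,k}.
\end{aligned}$$
3. Set $c_i^{t+1}=\beta_2c_i^t+\frac{1-\beta_2}{K}\sum_{k=1}^KG_i^{t,k}$ for $i\in S_t$, and $c_i^{t+1}=c_i^t$ for $i\notin S_t$.
4. Set $x^{t+1}=\frac1N\sum_{i\in S_t}x_i^{t,K}$.

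### 3.2 NBCLT-DL

**Algorithm 2.** Every node starts with $x_i^1=x^1$, with $c_i^1$ as above, and with $m_i^1=\bar c^{\,1}$. In round $t$, all nodes perform steps 2 and 3, using their own $x_i^t,m_i^t$ in place of $x^t,m^t$. They then mix with a prescribed doubly stochastic matrix $W^t$:

$$x_i^{t+1}=\sum_jW_{ij}^t\,x_j^{t,K},\qquad m_i^{t+1}=\sum_jW_{ij}^t\,(m_j^t+c_j^{t+1}-c_j^t).$$

## 4 Convergence Guarantees

We work under the assumptions of [1]. None of them bounds the heterogeneity of the clients.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 2 (Stochastic gradients).** A call to the oracle of client $i$ at a point $z$ returns $\nabla f_i(z)+\zeta$, where $\mathbb E[\zeta\mid\text{past}]=0$ and $\mathbb E[\|\zeta\|^2\mid\text{past}]\le\sigma^2$. Calls made in parallel have conditionally independent noises.

**Assumption 3 (Lower boundedness).** $F\ge F^\star>-\infty$.

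**Assumption 4 (Norm comparison).** The constant $\bar\rho\ge1$ satisfies $\|v\|\le\bar\rho\|v\|^g$ for all $v$.

The reverse norm comparison, also stated in [1], is not needed. Throughout, $\Delta_F:=F(x^1)-F^\star$ and $p:=N/M$.

### 4.1 Convergence of NBCLT-FL

**Theorem 5 (Problem-parameter-free convergence).** *Let Assumptions 1–4 hold and let $NK\le T$. Run Algorithm 1 with*

$$\eta=\frac{N^{1/4}}{K^{3/4}T^{3/4}},\qquad 1-\beta_1=\eta,\qquad 1-\beta_2=\sqrt{\frac{NK}{T+K}}.\tag{1}$$

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x^t)\|^{g,*}\le\frac{\Delta_F+15L\bar\rho^2/p+8\sigma\bar\rho}{(NKT)^{1/4}}+\bar\rho^2\frac{N^{1/4}}{K^{3/4}T^{3/4}}.\tag{2}$$

Under the same hypotheses, [1, Theorem 5] bounds the same quantity by

$$\frac{5L\bar\rho^2}{2\sqrt T}+\frac{\Delta_F+64L\bar\rho^2/p+32\sigma\bar\rho}{(NKT)^{1/4}}+C_0R_{\rm lo}(T,K).$$

There, $C_0$ is an unspecified function of $(L,\sigma,\bar\rho,p)$, and $R_{\rm lo}$ is a sum of five positive terms, the first of which is $N^{1/4}/(KT)^{3/4}$. So (2) implies that theorem term by term, with $C_0=\bar\rho^2$.

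In particular, take $T=\Theta(\epsilon^{-2})$ and $NK=\Theta(T)$ with $NK\le T$. For fixed problem constants and fixed $p$, accuracy $\epsilon$ then costs $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-4})$ stochastic gradients.

### 4.2 Arbitrary Predictions and Inexact Projection

Following [1], we measure the inexactness of a feasible output $y\in\mathcal D$ for an input $z$ by

$$\operatorname{res}(z,y):=\max_{u\in\mathcal D}\langle z-y,u-y\rangle\ge0.$$

**Theorem 6 (Inexact projections).** *In the setting of Theorem 5, let $\hat\Delta_i^{t,k}$ and $\Delta_i^{t,k}$ be any points of $\mathcal D$ computed from the information available at that step. Then (2) holds with the additional term $\overline{\mathfrak R}_T/(\eta K)$, where*

$$\overline{\mathfrak R}_T:=\frac1T\sum_{t=1}^T\mathbb E\Big[\frac1N\sum_{i\in S_t}\sum_{k=1}^K\operatorname{res}\big(\hat\Delta_i^{t,k}-g_i^{t,k},\,\Delta_i^{t,k}\big)\Big].$$

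Unlike [1, Theorem 6], this bound has no prediction residuals and leaves the other constants unchanged. Taking $\hat\Delta_i^{t,k}=0$ shows that plain clipping, $\Delta_i^{t,k}=\Pi_{\mathcal D}(-g_i^{t,k})$, also satisfies (2). This concerns the worst-case bound only, and does not say whether prediction helps in practice.

### 4.3 Convergence of NBCLT-DL

Let $J:=\mathbf 1\mathbf 1^\top/M$. Suppose that

$$\|W^{t+\ell-1}\cdots W^t-J\|_{\rm op}\le\lambda_\ell\quad\text{for all }t,\ell\ge1,\qquad\chi:=1+\sum_{\ell\ge1}\lambda_\ell<\infty.\tag{3}$$

This includes both network models of [1]. A static matrix with $\|W-J\|_{\rm op}=\lambda<1$ allows $\lambda_\ell=\lambda^\ell$, so $\chi=1/(1-\lambda)$. Under finite-time consensus, any $\tau$ consecutive matrices multiply to $J$. We may then take $\lambda_\ell=\mathbf 1\{\ell<\tau\}$, so $\chi=\tau$.

**Theorem 7 (Static and time-varying mixing).** *Let Assumptions 1–4 and condition (3) hold, and let $MK\le T$. Run Algorithm 2 with the parameters (1) for $N=M$. Then*

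$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x^t)\|^{g,*}\le\frac{\Delta_F+6L\bar\rho^2+2\sigma\bar\rho}{(MKT)^{1/4}}+\frac{7\chi^2L\bar\rho^2+8\chi\sigma\bar\rho\sqrt M}{\sqrt T}+\bar\rho^2\eta.$$

In [1, Theorems B.1 and B.2], the coefficients of $(MKT)^{-1/4}$ and $T^{-1/2}$ are respectively at least

$$\Delta_F+\tfrac52\bar\rho^2+45\chi L\bar\rho^2+2\sqrt{2M}\,\sigma\bar\rho\qquad\text{and}\qquad70\chi^2L\bar\rho^2+8\chi\sigma\bar\rho\sqrt M.$$

Since $\eta\le(MKT)^{-1/4}$, Theorem 7 implies both results.

## A Federated-learning analysis

### A.1 Notation and preliminaries

Put $\gamma:=1-\beta_2$ and $R:=K\bar\rho\eta$. Under (1) and $NK\le T$, both $\eta$ and $\gamma$ lie in $(0,1]$.

**Movement.** Points of $\mathcal D$ have Euclidean norm at most $\bar\rho\eta$. Hence

$$\|x_i^{t,k}-x^t\|\le R,\qquad\|x^{t+1}-x^t\|\le R.\tag{A.1}$$

**Oracle calls.** A call $q$ is labelled by its client, round and local step. We write $s_q$ for its round, $z_q$ for its query point and $\zeta_q$ for its noise. The initial calls have $s_q=0$ and $z_q=x^1$.

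The schedule $\mathcal S:=(S_1,\dots,S_T)$ determines which calls take place. The sets drawn after any round are independent of everything generated up to the end of that round. Assumption 2 therefore remains valid given $\mathcal S$, and

$$\mathbb E[\|\zeta_q\|^2\mid\mathcal S]\le\sigma^2,\qquad\mathbb E[\langle\zeta_q,\zeta_{q'}\rangle\mid\mathcal S]=0\quad(q\ne q').\tag{A.2}$$

### A.2 Auxiliary lemmas

**Lemma A.1 (One clipped step).** *Let $a\in\mathcal D$, let $g,v\in\mathbb R^d$, and put $y=\Pi_{\mathcal D}(a-g)$. Then*

$$\eta\|v\|^{g,*}\le-\langle v,y\rangle+\bar\rho^2\eta^2+2\bar\rho\eta\|g-v\|.$$

*Proof.* Choose $u\in\mathcal D$ with $\langle v,u\rangle=-\eta\|v\|^{g,*}$. The projection satisfies $\langle a-g-y,u-y\rangle\le0$. Since $\langle z,z'\rangle\le\frac14\|z+z'\|^2$ for all $z,z'$, and $\mathcal D$ has diameter at most $2\bar\rho\eta$,

$$\langle g,y-u\rangle\le\langle a-y,y-u\rangle\le\tfrac14\|a-u\|^2\le\bar\rho^2\eta^2.$$

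Adding $\langle v-g,y-u\rangle\le2\bar\rho\eta\|g-v\|$ proves the claim. ∎

**Lemma A.2 (Control variates).** *For each $t\le T$ we can write $c_i^t-\nabla f_i(x^t)=b_i^t+n_i^t$, where $b_i^t$ and $n_i^t$ are determined before round $t$ and*

$$\mathbb E\|b_i^t\|\le\frac{2LR}{p\gamma},\qquad\mathbb E\|n_i^t\|^2\le\sigma^2,\qquad\mathbb E\|\bar n^t\|^2\le\frac{\sigma^2}{M}\Big((1-p\gamma)^{t-1}+\frac\gamma K\Big).$$

*Proof.* Fix $t$, and let $Q_i$ be the set of calls made by client $i$ before round $t$.

**Step 1: the weights.** Whenever client $i$ is selected, the weights of its stored gradients are multiplied by $1-\gamma$, and $K$ new gradients enter with weight $\gamma/K$ each. Thus

$$c_i^t=\sum_{q\in Q_i}w_q\big(\nabla f_i(z_q)+\zeta_q\big),\qquad w_q\ge0,\qquad\sum_{q\in Q_i}w_q=1,$$

with weights that depend only on $S_1,\dots,S_{t-1}$. For $1\le s\le t$, the calls made before round $s$ have total weight

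$$P_{i,s}=\prod_{r=s}^{t-1}\big(1-\gamma\mathbf 1\{i\in S_r\}\big).$$

The factors are independent, so $\mathbb EP_{i,s}=(1-p\gamma)^{t-s}$. Define

$$b_i^t:=\sum_{q\in Q_i}w_q\big(\nabla f_i(z_q)-\nabla f_i(x^t)\big),\qquad n_i^t:=\sum_{q\in Q_i}w_q\zeta_q.$$

**Step 2: the mean age bounds the bias.** A call $q\in Q_i$ is counted in exactly $t-s_q$ of the totals $P_{i,1},\dots,P_{i,t}$. Hence

$$\mathbb E\sum_{q\in Q_i}w_q(t-s_q)=\sum_{s=1}^t(1-p\gamma)^{t-s}\le\frac1{p\gamma}.\tag{A.3}$$

By (A.1), $\|z_q-x^t\|\le(t-s_q+1)R\le2(t-s_q)R$. Smoothness and (A.3) give the bound on $\mathbb E\|b_i^t\|$.

**Step 3: the largest weight bounds the noise.** Given $\mathcal S$, the weights are constants. By (A.2),

$$\mathbb E[\|n_i^t\|^2\mid\mathcal S]\le\sigma^2\sum_{q\in Q_i}w_q^2,\qquad\mathbb E[\|\bar n^t\|^2\mid\mathcal S]\le\frac{\sigma^2}{M^2}\sum_{i=1}^M\sum_{q\in Q_i}w_q^2.$$

The initial call has weight $P_{i,1}$, and every other call has weight at most $\gamma/K$. Therefore

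$$\sum_{q\in Q_i}w_q^2\le\max_{q\in Q_i}w_q\le\min\{1,\;P_{i,1}+\gamma/K\}.$$

Taking expectations gives the two remaining bounds. ∎

### A.3 Proof of Theorem 5

Let $\mathcal G_T$ be the left-hand side of (2), and define

$$\delta_t:=\mathbb E\Big[\frac1{NK}\sum_{i\in S_t}\sum_{k=1}^K\|g_i^{t,k}-\nabla F(x^t)\|\Big].$$

**Step 1: descent.** Apply Lemma A.1 with $v=\nabla F(x^t)$ to each of the $NK$ corrections $\Delta_i^{t,k}$ of round $t$. These corrections have average $(x^{t+1}-x^t)/K$. By smoothness and (A.1),

$$-\langle\nabla F(x^t),x^{t+1}-x^t\rangle\le F(x^t)-F(x^{t+1})+\tfrac12LR^2.$$

Average the $NK$ inequalities, divide by $\eta$, take expectations, and average over $t$. The function values telescope, leaving

$$\mathcal G_T\le\frac{\Delta_F}{K\eta T}+\frac{\bar\rho LR}{2}+\bar\rho^2\eta+\frac{2\bar\rho}{T}\sum_{t=1}^T\delta_t.\tag{A.4}$$

**Step 2: the estimation error.** Since $m^t=\bar c^{\,t}$ and $1-\beta_1=\eta$,

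$$g_i^{t,k}-\nabla F(x^t)=\bar b^t+\bar n^t+\eta\big(G_i^{t,k}-\nabla f_i(x^t)-b_i^t-n_i^t\big).\tag{A.5}$$

For $i\in S_t$, (A.1) and (A.2) give $\mathbb E[\|G_i^{t,k}-\nabla f_i(x^t)\|\mid\mathcal S]\le LR+\sigma$. The set $S_t$ is independent of $(b_i^t,n_i^t)_{i\in[M]}$, so the average of $\|b_i^t\|+\|n_i^t\|$ over $S_t$ has the same expectation as its average over $[M]$. Lemma A.2 and $\eta,p\gamma\le1$ now give

$$\delta_t\le\frac{2LR}{p\gamma}+\mathbb E\|\bar n^t\|+\eta\Big(LR+\frac{2LR}{p\gamma}+2\sigma\Big)\le\frac{5LR}{p\gamma}+2\sigma\eta+\mathbb E\|\bar n^t\|.$$

By Jensen's inequality, Lemma A.2 and $pM=N$, the average of $\mathbb E\|\bar n^t\|$ over $t$ is at most $\sigma\big(\frac1{N\gamma T}+\frac\gamma{MK}\big)^{1/2}$. Substituting into (A.4),

$$\mathcal G_T\le\frac{\Delta_F}{K\eta T}+\frac{21L\bar\rho^2}{2p}\cdot\frac{K\eta}{\gamma}+2\sigma\bar\rho\sqrt{\frac1{N\gamma T}+\frac\gamma{MK}}+4\sigma\bar\rho\eta+\bar\rho^2\eta.\tag{A.6}$$

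**Step 3: the parameters.** Put $\theta:=(NKT)^{-1/4}$. Since $K\le NK\le T$, we have $\sqrt{NK/(2T)}\le\gamma\le\sqrt{NK/T}$. The choice (1) thus gives

$$\frac1{K\eta T}=\theta,\qquad\frac{K\eta}\gamma\le\sqrt2\,\theta,\qquad\frac1{\gamma T}\le\sqrt2\,\theta^2,\qquad\frac\gamma{NK}\le\theta^2,\qquad\eta\le K\eta\le\frac1{\sqrt T}\le\theta.\tag{A.7}$$

Using $1\le N\le M$ in (A.6), we obtain

$$\mathcal G_T\le\Big(\Delta_F+\frac{21}{\sqrt2}\cdot\frac{L\bar\rho^2}{p}+\Big(2\sqrt{1+\sqrt2}+4\Big)\sigma\bar\rho\Big)\theta+\bar\rho^2\eta.$$

The two numerical coefficients are less than $15$ and $8$, which proves (2). ∎

### A.4 Proof of Theorem 6

For any $y\in\mathcal D$ we have $\langle a-g-y,u-y\rangle\le\operatorname{res}(a-g,y)$. So Lemma A.1 holds for such a $y$ with $\operatorname{res}(a-g,y)$ added to its right-hand side. This adds $\overline{\mathfrak R}_T/(\eta K)$ to (A.4). The rest of the proof uses only that the updates are feasible and do not depend on future randomness. ∎

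## B Decentralized-learning analysis

### B.1 Notation and preliminaries

We keep $\gamma$, $R$ and $\theta$ from Appendix A, now with $N=M$. For a family $y=(y_i)_{i\in[M]}$ of random vectors, define the norm

$$\|y\|_{\rm rms}:=\Big(\frac1M\sum_{i=1}^M\mathbb E\|y_i\|^2\Big)^{1/2}.$$

It bounds both $\frac1M\sum_i\mathbb E\|y_i\|$ and $\mathbb E\|\bar y\|$.

Mixing preserves averages, so $\bar m^t=\bar c^{\,t}$ and $\bar x^{t+1}=\bar x^t+\frac1M\sum_{i,k}\Delta_i^{t,k}$. Consequently (A.4) holds with $\bar x^t$ in place of $x^t$ and $S_t=[M]$.

We also use the standard unrolling of the consensus error (see, for example, [3]). If $y^{t+1}=W^t(y^t+u^t)$ and all $y_i^1$ are equal, then $y^t-\bar y^t=\sum_{s<t}(W^{t-1}\cdots W^s-J)u^s$. By (3),

$$\|y^t-\bar y^t\|_{\rm rms}\le\sum_{s<t}\lambda_{t-s}\|u^s\|_{\rm rms}.\tag{B.1}$$

### B.2 Proof of Theorem 7

**Step 1: the models.** Each node moves at most $R$ during its local steps, so (B.1) gives $\|x^s-\bar x^s\|_{\rm rms}\le(\chi-1)R$. The mean also moves at most $R$ per round. Hence

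$$\|x^{s,k}-\bar x^t\|_{\rm rms}\le(\chi+t-s)R\qquad(1\le s\le t).\tag{B.2}$$

The initial query point $x^1$ obeys the same bound with $s=0$.

**Step 2: the control variates.** Write $c_i^t-\nabla f_i(\bar x^t)=b_i^t+n_i^t$ as in the proof of Lemma A.2. The weights are now deterministic and identical at all nodes. Let

$$\nu_t:=\Big(\sum_{q\in Q_i}w_q^2\Big)^{1/2}\le\min\big\{1,\;(1-\gamma)^{t-1}+\sqrt{\gamma/K}\big\}.$$

The time average $\nu$ of $\nu_t$ is at most $\frac1{\gamma T}+\sqrt{\gamma/K}$. From (B.2), (A.3) with $p=1$, and (A.2), we get

$$\|b^t\|_{\rm rms}\le LR\Big(\chi+\frac1\gamma\Big),\qquad\|n^t\|_{\rm rms}\le\sigma\nu_t,\qquad\mathbb E\|\bar n^t\|\le\frac{\sigma\nu_t}{\sqrt M}.\tag{B.3}$$

**Step 3: the trackers.** We have $c_i^{t+1}-c_i^t=\gamma\big(\frac1K\sum_kG_i^{t,k}-\nabla f_i(\bar x^t)-b_i^t-n_i^t\big)$. By (A.2), (B.2) and (B.3),

$$\|c^{t+1}-c^t\|_{\rm rms}\le\gamma\Big(\chi LR+\frac\sigma{\sqrt K}+LR\Big(\chi+\frac1\gamma\Big)+\sigma\nu_t\Big).$$

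The time average of the right-hand side is at most $3\chi LR+2\gamma\sigma/\sqrt K+\sigma/T$. Both $\gamma/\sqrt K$ and $1/T$ are at most $\sqrt{M/T}$. Applying (B.1) to the trackers therefore gives

$$\frac1T\sum_{t=1}^T\|m^t-\bar m^t\|_{\rm rms}\le3(\chi-1)\big(\chi LR+\sigma\sqrt{M/T}\big).$$

**Step 4: conclusion.** Identity (A.5) holds at $\bar x^t$ with the extra summand $m_i^t-\bar m^t$. Thus

$$\begin{aligned}
\frac1T\sum_{t=1}^T\delta_t&\le3(\chi-1)\big(\chi LR+\sigma\sqrt{M/T}\big)+LR\Big(\chi+\frac1\gamma\Big)+\frac{\sigma\nu}{\sqrt M}+\eta\Big(LR\Big(2\chi+\frac1\gamma\Big)+2\sigma\Big)\\
&\le3\chi^2LR+\frac{2LR}\gamma+\sigma\theta+4\chi\sigma\sqrt{M/T}.
\end{aligned}$$

The second line uses $\eta\le T^{-1/2}\le1$ and $\nu/\sqrt M\le\sqrt{2/T}+\theta$, both of which follow from (A.7).

Insert this bound into (A.4), and use $R\le\bar\rho/\sqrt T$ and $R/\gamma\le\sqrt2\,\bar\rho\,\theta$. Since $4\sqrt2<6$ and $\frac12+6\chi^2<7\chi^2$, the theorem follows. ∎
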